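\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\soc}{\mathbb{L}}
\newcommand{\cc}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Every polygon has a lift over polylogarithmically many\\ second-order cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a polytope $P$, we study the least number of second-order cones, of unrestricted dimension, whose product has an affine slice that projects onto $P$. We show that $O(\log^2 n)$ cones suffice for every convex $n$-gon. Hence every $n$-gon has an exact lift over a symmetric cone of rank $O(\log^2 n)$, whereas a generic $n$-gon requires rank $\Omega(n^{1/2})$ over nonnegative orthants and $\Omega(n^{1/4})$ over positive semidefinite cones. Conversely, we prove a bound on the number of vertices that does not involve the dimension of the cones. It shows that the regular $n$-gon needs $\Omega(\log n/\log\log n)$ cones and that the permutahedron needs $\Omega(n\log n/\log\log n)$, both tight up to the factor $\log\log n$. Finally, we show that nine cones can represent polygons with arbitrarily many vertices, while two cones represent only triangles and quadrilaterals. The latter result proves the conjectures of Soh and Varvitsiotis on the regular pentagon and hexagon.
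\end{abstract}

\section{Introduction}

A convex set with a complicated description is often the shadow of a much simpler set. Given a closed convex cone $\cc$, a {\em $\cc$-lift} of a polytope $P$ expresses $P$ as a linear image of the intersection of $\cc$ with an affine subspace. A lift turns linear optimization over $P$ into a conic program over $\cc$. By the theorems of Yannakakis~\cite{Y} and of Gouveia, Parrilo, and Thomas~\cite{GPT}, lifts correspond to factorizations of the slack matrix of $P$ over $\cc$.

The cones used most often in optimization are the {\em symmetric} ones. They include the nonnegative orthant $\R^r_+$, the cone $\mathbb{S}^r_+$ of positive semidefinite (PSD) matrices, and the product $\times^l\soc_k$ of $l$ copies of the second-order cone
$$\soc_k=\{(u,s)\in\R^k\times\R:\ \|u\|\le s\}.$$
In the first two cases the size of a lift is measured by $r$. This number is the {\em rank} of the cone, which equals its optimal barrier parameter~\cite{GT} and so controls the standard iteration bounds for interior-point methods. The rank of $\times^l\soc_k$ is $2l$, whatever the value of $k$. Accordingly, we write $l^*(P)$ for the least $l$ such that $P$ has a $\times^l\soc_k$-lift for some $k$.

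Soh and Varvitsiotis~\cite{SV} developed an algorithm for symmetric-cone factorizations and used it to search for $\times^l\soc_k$-lifts of small regular polygons. In their experiments the number of cones required did not appear to depend on $k$, and they conjectured its value for the pentagon, the hexagon, and the octagon. Their work raises a general question: how many second-order cones does a polygon need, and can large cones compensate for having few of them?

\paragraph{Lifts of polygons.} The regular $n$-gon has a linear lift of size $O(\log n)$~\cite{BN,FRT}. This is optimal by Goemans' bound, which states that a polytope with an $\R^r_+$-lift has at most $2^r$ faces~\cite{G}. General polygons are much harder. A generic $n$-gon needs linear lifts of size at least $\sqrt{2n}$~\cite{FRT} and PSD lifts of size at least $(2n)^{1/4}$~\cite{GRT}. On the positive side, Shitov gave linear lifts of size $O(n^{2/3})$ for all $n$-gons~\cite{Sh}, and Kwan, Sauermann, and Zhao obtained $O(\sqrt n)$ for those inscribed in a circle~\cite{KSZ}. The worst case is $\Theta(\sqrt n)$ even if Minkowski differences of linear lifts are allowed~\cite{BHKL}.

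Less is known about second-order cones of unbounded dimension. Fawzi showed that $\mathbb{S}^3_+$ has no lift over any finite product of them~\cite{F}, and Saunderson extended the obstruction to other neighborly sets and to cones with short chains of faces~\cite{Sa}; see also~\cite{ALM}. Polygons lack the required neighborliness. The algebraic analogues of Goemans' bound~\cite{FS,Bh} depend on the order of a PSD lift, and the topological bounds for few quadratic inequalities~\cite{Ba} depend on the number of variables. Neither gives information when $k$ is unrestricted.

\paragraph{Contributions.} Our main result (Theorem~\ref{thm:main}) is that every convex $n$-gon satisfies
$$l^*(P)=O(\log^2 n).$$
No assumption is made on the coordinates or the spacing of the vertices. For generic polygons, the rank of the resulting cone is thus exponentially smaller than that of any linear or PSD lift. The cones we use have dimension at most $n+1$. Polynomial dimension cannot be avoided, since $\times^l\soc_k$ is a slice of $\mathbb{S}^{l(k+1)}_+$.

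Our second result (Theorem~\ref{thm:lower}) is a version of Goemans' bound in which $k$ does not appear. For the regular $n$-gon it gives $l^*(P)\ge(\frac15-o(1))\log n/\log\log n$. Large cones therefore save at most a factor $O(\log\log n)$ for regular polygons, in line with the experiments of~\cite{SV}, although they give an exponential saving for generic ones. The two results also show that the least rank of a symmetric-cone lift of a worst-case $n$-gon is $(\log n)^{\Theta(1)}$. We do not determine the exponent.

Lastly, we construct $n$-gons with $l^*(P)\le 9$ for all $n$, and we show that $l^*(P)\ge3$ for every polygon with at least five vertices. This settles the conjectures of~\cite{SV}.

The proof of the main result uses an idea from~\cite{Sh,KSZ}: after a rescaling, distant pieces of a polygon can share a rank-one term, provided that the unwanted cross terms are subtracted elsewhere. We apply this idea at all scales, and use the extra dimensions of the second-order cones to carry out the subtraction with no additional cones.

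\paragraph{Paper Organization.} Section~\ref{sec:prelim} collects the background on cone factorizations and the factorization norm. Section~\ref{sec:upper} constructs the lifts, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:few} treats lifts with a constant number of cones.

\section{Cone Factorizations and the Factorization Norm}\label{sec:prelim}

Inequalities, quotients, and powers of matrices are entrywise. We write $\odot$ for the entrywise product, $\one$ for the all-ones matrix, and $[U\le V]$ for the $0/1$ matrix indicating where $U\le V$. A {\em nonnegative rank-one} matrix is one of the form $(s_xt_y)$ with $s,t\ge0$; it may be zero.

\medskip
\noindent{\bf Symmetric cones.} A symmetric cone is the set of squares $\{z\circ z\}$ of a Euclidean Jordan algebra. It is a product of second-order cones and cones of PSD matrices over the reals, complex numbers, quaternions, or (in order three) octonions~\cite{FK}. A matrix factor of rank $r$ has dimension at most $3r^2$. Note that $\soc_1\cong\R^2_+$.

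\medskip
\noindent{\bf Slack matrices.} Let $P=\{p:\sigma_j(p)\ge0\text{ for all }j\}$ be a full-dimensional polytope with vertices $p_i$, where the affine functions $\sigma_j$ define the facets. Its slack matrix is $S=(\sigma_j(p_i))$. For a symmetric cone $\cc$, the polytope $P$ has a $\cc$-lift if and only if
$$S_{ij}=\la a_i,b_j\ra\quad\text{for some }a_i,b_j\in\cc .$$
This is the factorization theorem of~\cite{GPT}. (If a lift misses the interior of $\cc$, apply that theorem to the smallest face containing the slice, which is self-dual in its span.) Thus $l^*(P)\le l$ if and only if $S$ is a sum of $l$ matrices, each of which factors over a single second-order cone.

\medskip
\noindent{\bf The factorization norm.} For a real matrix $E$, let
$$\gamma_2(E)=\min\Big\{\max_x\|u_x\|\cdot\max_y\|v_y\|:\ E_{xy}=\la u_x,v_y\ra\Big\}.$$
We use the following standard facts; see, e.g.,~\cite{LSS}. The function $\gamma_2$ is a norm, and $\gamma_2(E\odot E')\le\gamma_2(E)\gamma_2(E')$. It is at least $\max|E_{xy}|$, with equality in rank one. It does not increase when rows or columns are deleted or repeated. On a block-diagonal matrix it equals the largest norm of a block. In particular, a matrix of the form $[f(x)=g(y)]$ has norm at most one.

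The connection with second-order cones is as follows. If $R=(s_xt_y)$ is nonnegative rank-one and $E_{xy}=\la u_x,v_y\ra$ with $\|u_x\|,\|v_y\|\le1$, then
\begin{equation}\label{eq:lorentz}
\big(R\odot(\one-E)\big)_{xy}=\big\la s_x(u_x,1),\ t_y(-v_y,1)\big\ra .
\end{equation}
This is a factorization over $\soc_k$. Projecting onto the span of the $u_x$, we may take $k$ to be the number of rows.

\section{Deriving Lifts for Arbitrary Polygons}\label{sec:upper}

We prove the main result in the following stronger form.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $\epsilon\in(0,1]$, the slack matrix of every convex $n$-gon can be written as
\begin{equation}\label{eq:main}
S=\sum_{c=1}^lR_c\odot(\one-E_c),\qquad l\le C\epsilon^{-1}\log^2n,
\end{equation}
where each $R_c$ is nonnegative rank-one and $\gamma_2(E_c)\le\epsilon$. In particular, every convex $n$-gon has a $\times^l\soc_n$-lift with $l\le C\log^2n$.
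\end{theorem}

\noindent{\bf Staircase matrices.} Consider the points $0,1,\ldots,m$, and call the segment between $u-1$ and $u$ {\em step} $u$. Give each step two weights $\lambda_u,\mu_u\ge0$ with $\lambda_u\mu_u=0$. The associated {\em staircase matrix} is
$$D(x,y)=\sum\lambda_u\mu_v,$$
where the sum is over all pairs of steps such that the walk from $x$ to $y$ crosses $u$ and later crosses $v$. Reversing the order of the points produces another staircase matrix.

For an interval of points $U=\{a,\ldots,b\}$, set $\lambda(U)=\sum_{a<u\le b}\lambda_u$, define $\mu(U)$ likewise, and put $D^+(U)=D(a,b)$ and $D^-(U)=D(b,a)$. We write $\lambda[x,y]$ and $\mu[x,y]$ when the interval has endpoints $x$ and $y$, in either order. For $z$ between $x$ and $y$ we have
\begin{equation}\label{eq:three}
D(x,y)=D(x,z)+\lambda[x,z]\,\mu[z,y]+D(z,y),\qquad D(x,y)\le\lambda[x,y]\,\mu[x,y].
\end{equation}
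In particular, extending a walk at either end does not decrease $D$.

\medskip
\noindent{\bf Separated families.} A {\em block} is an interval $I$ divided into a nonempty left interval $I^-$ and a nonempty right interval $I^+$. A family of disjoint blocks is {\em $q$-separated} if the following holds. Whenever each block $I$ is given a nonnegative rank-one matrix $T_I\le D$ on $I^-\times I^+$, there is a single nonnegative rank-one matrix $R$, supported on $(\bigcup I^-)\times(\bigcup I^+)$, such that
\begin{equation}\label{eq:sep}
R=T_I\ \text{ on }I^-\times I^+,\qquad R\le D/q\ \text{ on }I^-\times J^+\text{ for }I\ne J.
\end{equation}
A single block is $q$-separated, and so is every subfamily of a $q$-separated family.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last assertion follows from \eqref{eq:main} with $\epsilon=1$ and \eqref{eq:lorentz}. The proof of \eqref{eq:main} relies on two facts, which we establish afterwards in Lemmas~\ref{lem:color} and~\ref{lem:absorb}:
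\begin{enumerate}
\item[(i)] At least three quarters of any family of disjoint blocks can be partitioned into $O(q)$ families that are $q$-separated.
\item[(ii)] If nonnegative rank-one matrices satisfy $R\le T_1+T_2+T_3$, then $R=\sum_iT_i\odot E_i$, where the $E_i$ vanish outside the support of $R$ and $\gamma_2(E_i)\le C_0$ for an absolute constant $C_0$.
\end{enumerate}

First, we reduce to staircase matrices. Rotate the polygon so that its vertices have distinct abscissas, and let its lower boundary be the graph of $f$. Move along this graph from left to right with a supporting line, starting with the line of the first edge. In one kind of step, the contact point advances along an edge to the next abscissa of a vertex of the polygon, and $\lambda_u$ is the increase in abscissa. In the other kind, the line turns at a breakpoint from one edge to the next, and $\mu_u$ is the increase in slope. There are $m\le2n$ steps. If $\xi_x$ and $\tau_x$ denote the abscissa and slope after $x$ steps, then
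$$f(\xi_x)-f(\xi_y)-\tau_y(\xi_x-\xi_y)=D(x,y).$$
Hence the slack of a vertex $(\xi_x,\upsilon)$ at the lower edge of slope $\tau_y$ is $D(x,y)+(\upsilon-f(\xi_x))$. The second summand is nonnegative rank-one. The upper edges are treated in the same way, so it suffices to prove \eqref{eq:main} for $D$.

Next, we partition the off-diagonal entries of $D$ into rectangles. Fix an integer $q\ge1$, and start from the partition of $\{0,\ldots,m\}$ into singletons. In a {\em phase}, pair up the current $M\ge2$ intervals into $\lfloor M/2\rfloor$ blocks, and apply (i) twice, once for each order of the points. At least half of the blocks are covered both times. Keep only these blocks in the two partitions, whose parts we call {\em classes}, and merge each kept block into one interval. At least $M/6$ merges occur, so the process ends after at most $H=O(\log n)$ phases, with $H$ independent of $q$. The rectangles $I^-\times I^+$ and $I^+\times I^-$, taken over all merged blocks, partition the off-diagonal entries.

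On each such rectangle $Q$, apply \eqref{eq:three} with $z$ the last point of $I^-$. This writes $D$ as a sum $T_{Q,1}+T_{Q,2}+T_{Q,3}$ of nonnegative rank-one matrices. For each phase, order, class, and index $i\in\{1,2,3\}$, use \eqref{eq:sep} to combine the corresponding matrices $T_{Q,i}$ into one matrix $R$. We say that $R$ {\em owns} these rectangles $Q$. There are $O(qH)$ matrices $R$, and they all vanish on the diagonal.

Lastly, we cancel the cross terms. Fix a rectangle $Q$. Its three owners sum to $D$ on $Q$. The other matrices of the same phase vanish on $Q$. So do those of later phases, because by then the rows and columns of $Q$ lie in a single interval. A matrix $R$ of an earlier phase satisfies $R\le D/q$ on $Q$, because no block merged earlier contains both a row and a column of $Q$. We apply (ii) to $qR$ on $Q$ for each such $R$. For a fixed phase, order, and index, the matrices of different classes have disjoint row supports and disjoint column supports, so their contributions form block-diagonal matrices. Summing over at most $6H$ choices gives
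$$\sum_RR=D+\sum_{i=1}^3T_{Q,i}\odot E_{Q,i}\quad\text{on }Q,\qquad\text{where }\gamma_2(E_{Q,i})\le 6C_0H/q.$$
For a matrix $R$ with index $i$, let $E_R$ equal $E_{Q,i}$ on each rectangle $Q$ that $R$ owns, and zero elsewhere. Then $E_R$ is block-diagonal, so $\gamma_2(E_R)\le6C_0H/q$, and
$$D=\sum_RR\odot(\one-E_R).$$
Taking $q=\lceil6C_0H/\epsilon\rceil$ completes the proof.
\end{proof}

We now prove (i). For disjoint intervals, $I<J$ means that $I$ lies to the left of $J$. The {\em hull} of a collection of blocks is the smallest interval containing them.

\begin{lemma}\label{lem:color}
Let $D$ be a staircase matrix and let $q\ge1$ be an integer. At least three quarters of any family of disjoint blocks can be partitioned into $O(q)$ families that are $q$-separated.
\end{lemma}

\begin{proof}
For a block $I=\{a_I,\ldots,b_I\}$, put $h_I=D^+(I)$. By \eqref{eq:three} we have $h_I\le\lambda(I)\mu(I)$.

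\smallskip
{\em Step 1: Selecting a block.} We claim that every run of $12q+1$ consecutive blocks contains a block $I$ of one of the following types, where $U_I$ and $V_I$ are intervals in the hull of the run:
\begin{enumerate}
\item[(A)] $U_I<I$, with $D^+(U_I)\ge qh_I$ and $D^-(U_I)\ge q^2h_I$;
\item[(B)] $I<U_I$, with $D^+(U_I)\ge qh_I$ and $D^-(U_I)\ge q^2h_I$;
\item[(C)] $U_I<I<V_I$, with $\lambda(U_I)\ge q\lambda(I)$ and $\mu(V_I)\ge q\mu(I)$.
\end{enumerate}
Let $I_0$ minimize $h$ in the run. Take $6q$ blocks on one side of $I_0$, let $U$ be their hull, and divide them into left, middle, and right thirds. Suppose that some middle block $I$ has $\lambda(K)\ge\lambda(I)$ for at least $q$ left blocks $K$, and $\mu(K)\ge\mu(I)$ for at least $q$ right blocks $K$. Then $I$ has type (C).

Otherwise, each middle block $I$ has $\lambda(K)<\lambda(I)$ for at least $q$ left blocks, or $\mu(K)<\mu(I)$ for at least $q$ right blocks. This gives at least $2q^2$ distinct pairs $K<K'$ with
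$$\mu(K)\lambda(K')\ge\min\{\lambda(K)\mu(K),\ \lambda(K')\mu(K')\}\ge h_{I_0}.$$
Each pair contributes $\lambda(K')\mu(K)$ to $D^-(U)$, so $D^-(U)\ge2q^2h_{I_0}$. Moreover, $D^+(U)\ge6qh_{I_0}$ by \eqref{eq:three}. Hence $I_0$ has type (A) or (B).

\smallskip
{\em Step 2: Bounding the cross terms.} Consider blocks of a single type, chosen from runs with disjoint hulls. In this step and the next we show that they form a $q$-separated family. The matrix $D(m-y,m-x)$ is a staircase matrix, with the order reversed and with $\lambda$ and $\mu$ exchanged. Passing to it preserves $q$-separation and turns type (B) into type (A). We may therefore assume that the type is (A) or (C).

Write $T_I(x,y)=\alpha_I(x)\beta_I(y)$, and discard the blocks with $T_I=0$. For type (A), set $g_I=h_I$ and scale so that $\max\beta_I=1$. For type (C), set $g_I=\lambda(I)$ and use $T_I(x,y)\le\lambda[x,b_I]\mu[a_I,y]$ to choose the scaling. In both cases $g_I>0$, and we obtain
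\begin{align*}
\text{(A)}\qquad&\alpha_I(x)\le D(x,b_I)\le g_I,&&\beta_I(y)\le1;\\
\text{(C)}\qquad&\alpha_I(x)\le\lambda[x,b_I]\le g_I,&&\beta_I(y)\le\mu[a_I,y]\le\mu(I).
\end{align*}
For $I\ne J$, let $w(I,J)$ be the least number such that $\alpha_I(x)\beta_J(y)\le w(I,J)D(x,y)$ on $I^-\times J^+$. For blocks $I,J,K$ of the family, we claim that
\begin{equation}\label{eq:w}
w(I,J)\le\min\Big\{1,\frac{g_I}{qg_K}\Big\}\ \text{ if }I<K\le J,\qquad
w(I,J)\le\frac{g_I}{q^2g_K}\ \text{ if }J<K\le I.
\end{equation}
In either situation the walk from $x$ to $y$ crosses $U_K$. For type (A), this gives
$$D(x,y)\ge\max\{D(x,b_I),\,D^+(U_K)\}\qquad\text{and}\qquad D(x,y)\ge D^-(U_K),$$
respectively. For type (C), note also that $J<V_J<U_K$ in the second situation. Thus
$$D(x,y)\ge\max\{\lambda[x,b_I],\,\lambda(U_K)\}\,\mu[a_J,y]\qquad\text{and}\qquad D(x,y)\ge\lambda(U_K)\mu(V_J),$$
respectively. These inequalities imply \eqref{eq:w}.

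\smallskip
{\em Step 3: Rescaling.} Regard $w$ as a weight on the arcs of the complete directed graph on the family. We show that every directed cycle through $r\ge2$ distinct blocks $I_1<\cdots<I_r$, visited in any order, satisfies
\begin{equation}\label{eq:cycle}
\prod w(I,J)\le q^{-r}.
\end{equation}
The arc leaving $I_1$ points to the right, so it has weight at most one. Delete it. The remaining $r-1$ arcs form a spanning path, and their tails are $I_2,\ldots,I_r$.

For $2\le j\le r$, say that an arc {\em crosses} $j$ if it joins $\{I_1,\ldots,I_{j-1}\}$ and $\{I_j,\ldots,I_r\}$, in either direction. Any $s$ indices cut the blocks into $s+1$ nonempty groups. As the path is connected, at least $s$ of its arcs cross one or more of these indices. By Hall's theorem, the indices can be matched bijectively to arcs that cross them. Apply \eqref{eq:w} to the arc matched with $j$, taking $K=I_j$. In the product, each of $g_{I_2},\ldots,g_{I_r}$ appears once in a numerator and once in a denominator. Every arc contributes a factor at most $q^{-1}$, and the arc entering $I_1$ contributes $q^{-2}$. This proves \eqref{eq:cycle}.

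Let $\phi_J$ be the largest product of the weights $qw$ along a directed walk ending at $J$, where the empty walk has product one. The maximum exists by \eqref{eq:cycle}, and $\phi_J\ge q\,w(I,J)\,\phi_I$. Consequently, the matrix
$$R(x,y)=\phi_I\alpha_I(x)\cdot\phi_J^{-1}\beta_J(y),\qquad x\in I^-,\ y\in J^+,$$
satisfies \eqref{eq:sep}.

\smallskip
{\em Step 4: Iterating.} While $M\ge12q+1$ blocks remain, form $\lfloor M/(12q+1)\rfloor\ge M/(26q)$ disjoint runs of remaining blocks, and remove one block from each run by Step~1. The removed blocks form at most three $q$-separated families. After $52q$ rounds, at most a fraction $e^{-2}<1/4$ of the blocks remains. If the process stops earlier, each of the at most $12q$ remaining blocks forms a family of its own.
\end{proof}

It remains to prove (ii).

\begin{lemma}\label{lem:absorb}
There is an absolute constant $C_0$ with the following property. If $R,T_1,T_2,T_3$ are nonnegative rank-one and $R\le T_1+T_2+T_3$, then $R=\sum_{i=1}^3T_i\odot E_i$, where each $E_i$ vanishes outside the support of $R$ and $\gamma_2(E_i)\le C_0$.
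\end{lemma}

\begin{proof}
The support of $R$ is a rectangle. Restricting to it, we may assume that $R>0$. We may also assume that $T_i>0$, by increasing the factors of $T_i$ slightly and using the compactness of $\gamma_2$-balls.

Call a matrix {\em dyadic} if its entries are $2^{f(x)-g(y)}$ for integer-valued $f$ and $g$. Rounding the factors up to powers of two makes all four matrices dyadic. This multiplies each of them entrywise by a rank-one matrix with entries in $[1,4]$, which affects only the value of $C_0$. After dividing $R$ by $16$, we may thus assume that the matrices are dyadic and that $R\le\max_iT_i$.

For dyadic $U,V$ and $\theta\ge1/3$, we have
$$(U/V)^\theta\odot[U\le V]=\sum_{j\ge0}2^{-\theta j}\,[U/V=2^{-j}].$$
Each indicator on the right has the form $[f(x)=g(y)]$. Therefore
\begin{equation}\label{eq:trunc}
\gamma_2\big((U/V)^\theta\odot[U\le V]\big)\le(1-2^{-1/3})^{-1}\le5,
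\end{equation}
and the same bound holds with $[U<V]$.

For nonempty $A\subseteq\{1,2,3\}$, let $G_A$ be the entrywise geometric mean of the $T_i$ with $i\in A$. At every entry, $R\le T_i$ for some $i$. Inclusion--exclusion then gives
$$R=\sum_{A\ne\emptyset}(-1)^{|A|+1}\,G_A\odot\bigodot_{i\in A}\Big((R/T_i)^{1/|A|}\odot[R\le T_i]\Big).$$
Splitting the entries according to the first index $i\in A$ at which $T_i$ is largest, we also have
$$G_A=\sum_{i\in A}T_i\odot\bigodot_{j\in A\setminus\{i\}}\Big((T_j/T_i)^{1/|A|}\odot B_{ji}\Big),$$
where $B_{ji}=[T_j<T_i]$ for $j<i$ and $B_{ji}=[T_j\le T_i]$ for $j>i$. Substitute the second identity into the first. The coefficient of $T_i$ is a signed sum of four products, each with at most five factors that satisfy \eqref{eq:trunc}.
\end{proof}

\subsection{Three consequences}

Theorem~\ref{thm:main} also applies to general matrices of rank three, to approximate nonnegative factorizations, and to cyclic polytopes with arbitrary nodes.

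\begin{corollary}
\begin{enumerate}
\item[(a)] Every nonnegative matrix of rank three with $n$ rows has an exact factorization over a symmetric cone of rank $O(\log^2n)$.
\item[(b)] For the slack matrix $S$ of any $n$-gon and any $\epsilon\in(0,1]$, there is a matrix $M$ of nonnegative rank $O(\epsilon^{-1}\log^2n)$ with $(1-\epsilon)M\le S\le(1+\epsilon)M$.
\item[(c)] For $n>d\ge2$ and any reals $t_1<\cdots<t_n$, the cyclic polytope $P=\mathrm{conv}\{(t_i,t_i^2,\ldots,t_i^d)\}$ satisfies $l^*(P)\le4(Cd\log^2n)^{\lfloor d/2\rfloor}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), scale the nonzero rows to have sum one. Their convex hull is a polygon with at most $n$ vertices, and each column is a nonnegative affine function on it. So the matrix equals $ASB$, where $A,B\ge0$ and $S$ is the slack matrix of this polygon. A cone factorization of $S$ yields one of $ASB$. For (b), take $M=\sum_cR_c$ in \eqref{eq:main}.

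For (c), Gale's evenness condition shows that each facet slack is a product of at most $\lfloor d/2\rfloor$ factors $(t-t_j)(t-t_{j+1})$, possibly multiplied by $t-t_1$, by $t_n-t$, or by both. The quadratic factors are columns of the slack matrix of the polygon $\mathrm{conv}\{(t_i,t_i^2)\}$. For each of the four choices of linear factors, insert \eqref{eq:main} with $\epsilon=1/d$ and expand the product. Every term has the form $R\odot(\one-E)$ with $\gamma_2(E)\le(1+1/d)^{d/2}-1\le1$.
\end{proof}

\section{Lower Bounds Independent of the Dimension of the Cones}\label{sec:lower}

We now bound the number of vertices of an inscribed polytope in terms of the number of cones and the precision needed to tell the vertices apart. We allow one further symmetric factor, so that the result covers all symmetric cones.

\begin{theorem}\label{thm:lower}
Let $P\subset\R^d$ be a full-dimensional polytope whose $N$ vertices lie on a sphere $\Sigma$. Scale its facet slacks $\sigma_j$ to be at most one on $P$. Suppose that, for some $\epsilon\in(0,1]$, the vertices lie in distinct connected components of
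$$\Sigma_\epsilon=\{p\in\Sigma:\ \sigma_j(p)\ge-\epsilon\text{ for all }j\}.$$
If $P$ has a lift over $\cc_0\times(\times^l\soc_k)$, where $l\ge1$ and $\cc_0$ is a symmetric cone of dimension $d_0\ge0$, then
$$N\le(4m+8)^{d+d_0+5l},\qquad\text{where }m=\lceil\log_2(4l^3/\epsilon^2)\rceil.$$
\end{theorem}

As in the study of few quadratic inequalities~\cite{Ba}, we replace the high-dimensional variables by one multiplier per cone. Eliminating these variables exactly would produce degrees that grow with $k$. We use a truncated Neumann series instead, whose degree depends only on the precision.

\begin{proof}
Factor the slack matrix over the given cone. Each of the $l$ second-order summands has entries in $[0,1]$. By Lemma~\ref{lem:normal} below, we can write
$$\sigma_j(p_i)=\la a_i,b_j\ra+\sum_{c=1}^l\big(s_{ic}t_{jc}-\la u_{ic},v_{jc}\ra\big),$$
where $a_i,b_j\in\cc_0$, $\|u_{ic}\|\le s_{ic}\le1$, and $\|v_{jc}\|\le t_{jc}\le1$. Consider the linear system
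\begin{equation}\label{eq:system}
\sigma_j(p)=\la a,b_j\ra+\sum_{c=1}^l\big(s_ct_{jc}-\la u_c,v_{jc}\ra\big)\qquad\text{for all }j.
\end{equation}
Let $Z$ be the affine space of triples $(p,a,s)$ for which it has a solution $u=(u_1,\ldots,u_l)$. For each such triple, the solutions form a translate of a fixed linear subspace $W$.

First, we define a few semialgebraic sets in few variables. Put $\eta=2^{-m}$ and fix $\omega\in\{2^{-m},\ldots,2^{-1},1,2\}^l$. Use the inner product $\la u,u'\ra_\omega=\sum_c\omega_c\la u_c,u'_c\ra$. Let $\Pi$ be the orthogonal projection onto $W$, and let $u^0$ be the solution of \eqref{eq:system} orthogonal to $W$. Note that $u^0$ is an affine function of $(p,a,s)\in Z$. For $\theta\in\R^l$, let $\Delta_\theta$ multiply the $c$-th component of $u$ by $\theta_c$, and set
$$\tilde u=\sum_{r=0}^m(\Pi\Delta_\theta)^ru^0 .$$
As $\tilde u-u^0\in W$, the vector $\tilde u$ solves \eqref{eq:system} for every $\theta$. Substitute $a=z\circ z$, with $z$ in the Jordan algebra of $\cc_0$, and define
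$$Y_\omega=\Big\{(p,z,s,\theta):\ p\in\Sigma,\ (p,z\circ z,s)\in Z,\ s_c\ge0\text{ and }\|\tilde u_c\|^2\le(s_c+\epsilon/l)^2\text{ for all }c\Big\}.$$
On $Y_\omega$, equation \eqref{eq:system} gives $\sigma_j(p)\ge\sum_ct_{jc}(s_c-\|\tilde u_c\|)\ge-\epsilon$. Hence $Y_\omega$ projects into $\Sigma_\epsilon$.

Next, we show that every vertex $p_i$ lies in the projection of some $Y_\omega$. Take $p=p_i$, $z\circ z=a_i$, and $s_c=s_{ic}$. Among the solutions of \eqref{eq:system}, let $u^*$ minimize the coercive convex function
$$\max_c\big(\|u_c\|^2-s_c^2\big)+\eta\sum_c\|u_c\|^2 .$$
Comparison with the solution $(u_{ic})_c$ gives $\|u_c^*\|^2\le s_c^2+\eta l$ for all $c$. By the subgradient optimality condition, there are $\kappa_c\ge0$ with sum one such that the weights $w_c=\kappa_c+\eta$ satisfy
\begin{equation}\label{eq:kkt}
\sum_cw_c\la u_c^*,u_c'\ra=0\qquad\text{for all }u'\in W.
\end{equation}
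Thus $u^*$ also minimizes $\sum_cw_c\|u_c\|^2$ among the solutions, and this minimum is at most $\sum_cw_c=1+\eta l\le2$.

Let $\omega_c$ be the least power of two that is at least $w_c$, and put $\theta_c=1-w_c/\omega_c\in[0,1/2)$. Then $\|u^*\|_\omega\le2$. Equation \eqref{eq:kkt} says that $\Pi u^*=\Pi\Delta_\theta u^*$, so $u^*=u^0+\Pi\Delta_\theta u^*$. Iterating this identity, we get
$$\|u^*-\tilde u\|_\omega=\|(\Pi\Delta_\theta)^{m+1}u^*\|_\omega\le\eta .$$
Since $\omega_c\ge\eta$, it follows that $\|\tilde u_c\|\le s_c+\sqrt{\eta l}+\sqrt\eta\le s_c+\epsilon/l$. Therefore $(p,z,s,\theta)\in Y_\omega$.

Lastly, we count connected components. By hypothesis, the projection of a component of $Y_\omega$ contains at most one vertex. Adding a squared variable for each of the $2l$ inequalities exhibits $Y_\omega$ as the projection of a real algebraic set in $\nu=d+d_0+4l$ variables, defined by equations of degree at most $\delta=2m+4$. By Milnor's theorem~\cite{M}, such a set has at most $\delta(2\delta-1)^{\nu-1}\le(4m+8)^\nu$ components. There are $(m+2)^l$ choices of $\omega$, and the bound follows.
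\end{proof}

We now prove the normalization used above. Results of this kind were obtained for PSD cones in~\cite{BDP} and for more general cones in~\cite{BPT}; for a second-order cone there is a short direct argument.

\begin{lemma}\label{lem:normal}
If a matrix $X$ with entries in $[0,1]$ factors over $\soc_k$, then $X_{ij}=s_it_j-\la u_i,v_j\ra$ for some $\|u_i\|\le s_i\le1$ and $\|v_j\|\le t_j\le1$.
\end{lemma}

\begin{proof}
Write $X_{ij}=B(a_i,b_j)$, where $a_i=(u_i,s_i)$ and $b_j=(v_j,t_j)$ lie in $\soc_k$ and $B((u,s),(v,t))=st-\la u,v\ra$. Let $a$ maximize $B(a,a)$ over the convex hull of the $a_i$. If the maximum is zero, then the $a_i$ lie on one ray, so $X$ is nonnegative rank-one and the claim holds with $u_i=v_j=0$. Otherwise, apply a Lorentz transformation, and scale the $a_i$ and the $b_j$ by reciprocal constants, so that $a=(0,1)$. The optimality condition $B(a,a_i-a)\le0$ reads $s_i\le1$. Moreover, $t_j=B(a,b_j)$ is a convex combination of entries of $X$.
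\end{proof}

\subsection{Regular polygons and permutahedra}

The regular $n$-gon and the permutahedron of order $n$ have linear lifts of size $O(\log n)$ and $O(n\log n)$, respectively~\cite{FRT,G}. The first two bounds below are therefore tight up to a factor $O(\log\log n)$.

\begin{corollary}
The regular $n$-gon has $l^*\ge(\frac15-o(1))\frac{\log n}{\log\log n}$, and the permutahedron of order $n$ has $l^*\ge(\frac15-o(1))\frac{n\log n}{\log\log n}$. Moreover, every symmetric cone over which the regular $n$-gon has a lift has rank $\Omega\big(\sqrt{\log n/\log\log n}\big)$.
\end{corollary}

\begin{proof}
We check below that Theorem~\ref{thm:lower} applies to both polytopes with $\epsilon=n^{-O(1)}$. We may assume that $l\le n^2$, so that $m=O(\log n)$ and
$$\log N\le(d+d_0+5l)(\log\log n+O(1)).$$
The first two claims follow with $d_0=0$. The third follows because a symmetric cone of rank $r$ has at most $r$ second-order factors, and its other factors have total dimension at most $3r^2$.

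For the regular $n$-gon in the unit circle, take $\sigma_j(p)=\frac12(\cos(\pi/n)-\la p,e_j\ra)$, where $e_j$ is the outer unit normal of edge $j$. The points $e_j$ separate the vertices on the circle, and $\sigma_j(e_j)=-\sin^2(\pi/2n)<-n^{-2}$. So $\epsilon=n^{-2}$ suffices.

For the permutahedron, we work in its affine hull, so that $d=n-1$ and $N=n!$. The sphere is $\sum_ip_i^2=\sum_ii^2$, and the slacks are $\sigma_A(p)=n^{-2}\big(\sum_{i\in A}p_i-\binom{|A|+1}{2}\big)$. Let $\delta=1/(10n)$ and $\epsilon=\delta/n^2$. Take $p\in\Sigma_\epsilon$ with its coordinates in increasing order, and put $F_j=\sum_{i\le j}(p_i-i)$. Then $F_j\ge-\delta$ and $F_n=0$. Summation by parts gives
$$0=\sum_i(p_i-i)(p_i+i)=-\sum_{j<n}F_j\,(p_{j+1}-p_j+1).$$
The coefficients $p_{j+1}-p_j+1$ are at least one. Their sum is at most $2n$, since $p_1\ge1-\delta$ and $p_n\le n+\delta$. Hence $F_j\le2n\delta$, and $|p_i-i|\le(2n+1)\delta\le0.3$. So every point of $\Sigma_\epsilon$ is within $\ell_\infty$-distance $0.3$ of a vertex, and distinct vertices lie in distinct components.
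\end{proof}

\section{Lifts with a Constant Number of Cones}\label{sec:few}

\subsection{Arbitrarily many vertices}

The number of vertices alone does not force $l^*$ to grow. The polygons in the next result are projectively equivalent to polygons inscribed in a circle, so the dependence on $\epsilon$ in Theorem~\ref{thm:lower} cannot be removed.

\begin{theorem}
For every $n\ge3$, the $n$-gon $P=\mathrm{conv}\{(3^i,9^i):1\le i\le n\}$ satisfies $l^*(P)\le9$.
\end{theorem}

\begin{proof}
One cone accounts for the column of the edge that joins the first and last vertices. The other slacks are
$$(3^i-3^j)(3^i-3^{j+1})=3^{i+j}\,(3^{i-j}+3^{1-i+j}-4).$$
Split this matrix into four according to the parities of $i$ and $j$. After scaling and reindexing, each part has entries $A\,9^{x-y}+B\,9^{y-x}-4$, where $x,y$ are integers and $\{A,B\}=\{1,3\}$. Define $E_A(x,x)=1$ and $E_A(x,y)=\frac4A(9^{x-y}+9^{y-x})^{-1}$ for $x\ne y$, and define $E_B$ likewise. Then
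$$A\,9^{x-y}+B\,9^{y-x}-4=A\,9^{x-y}\big(1-E_A(x,y)\big)+B\,9^{y-x}\big(1-E_B(x,y)\big).$$
On any finite set of integers, $E_A$ and $E_B$ are symmetric, with unit diagonal and off-diagonal row sums at most $8\sum_{r\ge1}9^{-r}=1$. They are thus Gram matrices of unit vectors. By \eqref{eq:lorentz}, each of the four parts needs at most two cones.
\end{proof}

\subsection{The conjectures for small regular polygons}

\begin{theorem}\label{thm:two}
No polygon has a lift over a single second-order cone. A convex $n$-gon has a lift over two second-order cones if and only if $n\le4$.
\end{theorem}

\begin{proof}
We use the fact that the vectors of $\soc_k$ orthogonal to a given nonzero vector of $\soc_k$ lie on one ray. It implies that no three rows of the slack matrix factor over a single cone. Indeed, the two edges at one of the three vertices would have linearly dependent factors. Their slack functions would then be linearly dependent on three affinely independent points, which is impossible. By polarity, the same holds for three columns. This proves the first assertion.

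If $n\le4$, there is a lift over $\R^4_+\cong\soc_1\times\soc_1$. Suppose now that $n\ge5$ and that the slack matrix factors over $\soc_k\times\soc_k$. Label the vertices and edges alternately around the boundary by $\mathbb{Z}/2n\mathbb{Z}$. For $c\in\{1,2\}$, let $Z_c$ be the set of labels whose factor in cone $c$ is zero. These sets have three properties.
\begin{enumerate}
\item[(a)] If $i\in Z_1$ and $j\in Z_2$ have opposite parities, then $i-j=\pm1$, because their slack is zero.
\item[(b)] Each $Z_c$ contains at most two labels of each parity, by the first paragraph.
\item[(c)] For every $i$ there is a $c$ such that $i,i+3\notin Z_c$ and $Z_c$ meets $\{i+1,i+2\}$.
\end{enumerate}
To see (c), choose a cone in which the factors of $i$ and $i+3$ are not orthogonal. If the factors of $i+1$ and $i+2$ were both nonzero, the factor of $i$ would be a multiple of that of $i+2$, and hence orthogonal to that of $i+3$.

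By (c), we have $|Z_1\cup Z_2|\ge n\ge5$. Form one group from the odd labels of $Z_1$ and the even labels of $Z_2$, and a second group from the even labels of $Z_1$ and the odd labels of $Z_2$. One group has at least three elements. By (a) and (b), it consists of exactly three consecutive labels. After relabelling, we may assume that the odd labels of $Z_1$ are exactly $1$ and $3$, and that the only even label of $Z_2$ is $2$.

Now (c) with $i=3$ gives $5\in Z_2$, with $i=-2$ it gives $-1\in Z_2$, and with $i=5$ it gives $6\in Z_1$. By (a), we get $7\equiv\pm1\pmod{2n}$, which contradicts $n\ge5$.
\end{proof}

Theorem~\ref{thm:two} confirms the suggestion in~\cite{SV} that the square has no $\soc_k$-lift. Pentagons and hexagons have lifts over $\R^6_+\cong\times^3\soc_1$, and so does the regular octagon~\cite{FRT}. Consequently, for every $k\ge1$, the regular pentagon, hexagon, and octagon have a $\times^l\soc_k$-lift exactly when $l\ge3$. This proves the conjectures of~\cite{SV} for the pentagon and the hexagon. For the octagon, the threshold is three and not the conjectured four.

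\end{document}
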